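\documentclass[draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\In}{I}
\DeclareMathOperator{\Out}{O}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\edgeset}{\mathcal{E}}
\newcommand{\nodeset}{\mathcal{V}}
\newcommand{\sinkset}{\mathcal{T}}
\newcommand{\msgset}{\mathcal{X}}
\newcommand{\mc}{\mathrm{maxflow}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
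\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\tr}{\top}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{The Refined Singleton Bound and the Single-Error Capacity of Unit-Capacity Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an acyclic network, the refined Singleton bound gives the best rate of coherent network error correction. We determine on which networks with cycles this remains true. Edges have unit capacity and unit delay, the erroneous edges are unknown but fixed during a block, and codes are deterministic, zero-error and arbitrarily long. Consider a sink that must correct $c$ errors and has maximum flow $C>2c$. We prove that the capacity equals $C-2c$ if and only if some minimum cut contains $2c$ edges from which no other edge of that cut can be reached. In every other case the capacity is at least $C-2c+1$, a rate that linear codes cannot approach. The gain can be obtained at all the sinks of a multicast network at once, over any fixed alphabet. This gives the exact single-error capacity of every such network, computable in polynomial time. For any $c$, a flow of value $m$ from the sink back to the source guarantees the rate $C-2c+\min\{m,c\}$, and no better guarantee in terms of $C$, $c$ and $m$ is possible. When $c$ is part of the input, deciding whether the capacity equals $C-2c$ is NP-complete. The exact capacity for $c\geq 2$ is not determined in general.
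\end{abstract}

\begin{IEEEkeywords}
Network error correction, cyclic network, Singleton bound, zero-error capacity, nonlinear network code, feedback.
\end{IEEEkeywords}

\section{Introduction}

When the links of a directed network are free of errors, a source can multicast at the smallest of its maximum flows to the sinks \cite{flow}. Linear codes reach this rate \cite{linear,alg}, and the answer does not depend on whether the network has cycles. This paper shows how cycles change the answer when some links are in error.

\subsection{Network Error Correction}

Cai and Yeung \cite{nec1,nec2} proved that an acyclic network of unit-capacity edges, with smallest maximum flow $C>2c$, has capacity $C-2c$ when $c$ errors must be corrected. Yang, Yeung and Ngai \cite{refined} refined this statement sink by sink (see also Zhang \cite{zhang}). A linear code with minimum distance $d_t$ at a sink $t$ of maximum flow $C_t$ has rate at most $C_t-d_t+1$, and one code can meet this bound at all the sinks. Their paper ends by pointing to cyclic networks as a case still to be investigated.

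For nonlinear codes, the proof of the bound relies on acyclicity. It places the errors on the last edges of a minimum cut, where they cannot influence the other edges of the cut. In a network with cycles there may be no last edges, and the bound can fail. Kim, Ho, Effros and Avestimehr \cite{kim} showed this by finding the capacity of two nodes joined by forward and feedback links. That is the only cyclic network treated in \cite{kim}, and we know of no earlier capacity theorem for general cyclic topologies in this model. The same authors, working on acyclic networks with unequal link capacities, isolated the ``downstream condition'' under which the proof of the bound goes through. Feedback across a cut of an acyclic network is studied further in \cite{limited}.

In related models, even one error is difficult to handle. Kosut, Tong and Tse \cite{polytope} introduced polytope codes against an adversarial node. They proved that these codes attain a cut-set bound on a class of planar acyclic networks, and that the bound is not tight in general. If a single error is confined to a prescribed subset of the edges, deciding whether a rate is feasible is as hard as multiple-unicast network coding \cite{huang}. See \cite{decoding} for more on such restricted errors.

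\subsection{Paper Outline}

We keep the unit capacities and the unrestricted error locations of \cite{refined}, and allow an arbitrary directed graph. Our main result is that the downstream condition, applied to minimum cuts, is necessary as well as sufficient for the refined Singleton bound to give the capacity. When the condition fails, a whole additional symbol can be sent per unit time. This is so even if no information can return to the source. For one error, no larger gain is possible, so we obtain the single-error capacity of every multicast network in this model. For any number of errors, we also find the exact rate guaranteed by a given flow from the sink to the source.

The construction starts from a generic linear code, run at one symbol above the Singleton bound. Each node then reports the inner products of the sequences it has received, at a negligible cost in rate. The use of such statistics to expose errors is the idea behind polytope codes \cite{polytope}; inner products are used in this way in \cite{fan}, and the geometry goes back to Behrend \cite{behrend}. What is new here is a structural statement that holds on every topology, Lemma~\ref{lem:witness}. It says that each ambiguity of the linear code either satisfies the downstream condition or is visible to a node whose report reaches the sink. To run the code around cycles, we transmit $q$-adic digits, in the spirit of the causal codes over valuation rings of Li and Sun \cite{lisun}.

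Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bounds} proves the upper bounds, states the main theorem and derives its consequences. Section~\ref{sec:generic} studies generic local encoding kernels, and Section~\ref{sec:code} turns them into codes. The last section describes what is left open.

\section{Error Correction on Networks with Cycles}
\label{sec:problem}

\subsection{Problem Formulation}

A network is a finite directed graph $\graph=(\nodeset,\edgeset)$ without loops, with a source $s$ and a nonempty set of sinks $\sinkset\subseteq\nodeset\setminus\{s\}$. Parallel edges and directed cycles are allowed. The source may have incoming edges, and a sink may have outgoing edges. The edges entering and leaving a node $v$ form the sets $\In(v)$ and $\Out(v)$. A path is a sequence of edges in which the head of each edge is the tail of the next. An edge $e'$ is \emph{downstream} of $e$ if some path begins with $e$ and ends with $e'$.

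For $S\subseteq\nodeset$, let $\partial S$ be the set of edges with tail in $S$ and head outside $S$. For a sink $t$, put
\begin{equation*}
 C_t=\mc(s,t),\qquad m_t=\mc(t,s).
\end{equation*}
A \emph{minimum cut} for $t$ is a set $\partial S$ of size $C_t$ with $s\in S$ and $t\notin S$.

The alphabet is $\{0,\ldots,q-1\}$, where $q\geq2$ is any fixed integer. A \emph{code} of length $N$ has a finite message set $\msgset$. At each time $\tau=1,\ldots,N$, the input of an edge $e$ is a prescribed function of the outputs of the edges in $\In(\tail(e))$ at earlier times, and of the message if $\tail(e)=s$. The output of $e$ is its input plus an error symbol $z_e(\tau)$, modulo $q$. The \emph{rate} is $N^{-1}\log_q|\msgset|$. All nodes know the network and the code.

An \emph{error pattern} is a set of edges. An error $\bz=(z_e(\tau))$ \emph{matches} a pattern $\rho$ if it vanishes at all times on the edges outside $\rho$. Its weight $w_H(\bz)$ is the number of edges on which it is ever nonzero. A message $x$ and an error $\bz$ determine an \emph{execution} of the code. We write $F_t(x,\bz)$ for everything that $t$ receives in this execution.

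\begin{definition}
Let $0\leq a\leq b$ be integers. A code is \emph{$(a,b)$-separating} at $t$ if
\begin{equation*}
 F_t(x_1,\bz_1)\neq F_t(x_2,\bz_2)
\end{equation*}
whenever $x_1\neq x_2$, $w_H(\bz_1)\leq a$ and $w_H(\bz_2)\leq b$.
\end{definition}

Equivalently, $t$ has a decoder that corrects every error of weight at most $a$ and, for errors of weight at most $b$, outputs either the correct message or a warning. Correcting $c$ errors is the case $(c,c)$, and detecting $c$ errors is the case $(0,c)$. We keep both parameters because correction and detection are not interchangeable for nonlinear codes \cite{weight}.

Each sink $t$ has its own requirement $(a_t,b_t)$. We put $\delta_t=a_t+b_t$, which plays the part of $d_t-1$ in \cite{refined}. The \emph{capacity} $R^*$ is the supremum of the rates of the codes that are $(a_t,b_t)$-separating at every $t\in\sinkset$.

When $q$ is a prime power, we may identify the alphabet with $\mathbb{F}_q$ and add errors in that field. This changes neither the possible executions nor their weights. A code is then \emph{linear} if the messages are vectors over $\mathbb{F}_q$ and all the encoding functions are linear. The functions may vary with time, and $\msgset$ need not be a subspace.

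\subsection{Closed Error Patterns}
\label{sec:closed}

The next definition is the downstream condition of \cite{kim}, restricted to minimum cuts.

\begin{definition}
A pattern $\rho$ is \emph{closed} for $t$ if there is a minimum cut $Q\supseteq\rho$ for $t$ such that no edge of $Q\setminus\rho$ is downstream of an edge of $\rho$. Put
\begin{equation*}
 \gamma_t=\begin{cases}0&\text{if some pattern of exactly $\delta_t$ edges is closed for $t$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation*}
\end{definition}

The empty set is closed, and so is every minimum cut. An acyclic network has closed patterns of all sizes up to $C_t$: take the last edges of a minimum cut in an upstream-to-downstream order.

The following networks show what cycles can do. Given a digraph $\Gamma$ on $\{1,\ldots,k\}$, let $\graph_\Gamma$ have the nodes $s,t$ and $u_i,v_i$ for $1\leq i\leq k$. For each $i$ there are two edges from $s$ to $u_i$, one edge $e_i$ from $u_i$ to $v_i$, and two edges from $v_i$ to $t$. For each arc $(i,j)$ of $\Gamma$ there is an edge from $v_i$ to $u_j$. A cut between $s$ and $t$ contains, for each $i$, either $e_i$ or one of the two pairs of parallel edges. Hence $\{e_1,\ldots,e_k\}$ is the only minimum cut. The closed patterns are the sets $\{e_i:i\in A\}$ such that no arc of $\Gamma$ leaves $A$. In particular, if $\Gamma$ is a directed cycle, the closed patterns have sizes $0$ and $k$ only.

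\subsection{Existing Results}

Assume that $C_t>\delta_t$ for every sink. For acyclic networks, the results of \cite{nec1,nec2,refined,zhang} identify the best rate as the refined Singleton bound
\begin{equation}\label{eq:sigma}
 \sigma=\min_{t\in\sinkset}\,(C_t-\delta_t).
\end{equation}
For two nodes joined by $C>2c$ forward edges and $m$ feedback edges, the capacity for correcting $c$ errors is $C-\max\{c,2(c-m)\}$ \cite{kim}. These results are recalled for comparison. Our proofs do not depend on them.

\section{Coding Bounds}
\label{sec:bounds}

\subsection{Upper Bounds}

The arguments of this subsection are those of \cite{nec1,kim}, adapted to cycles.

\begin{theorem}\label{the:upper}
Consider a code of length $N$ that is $(a,b)$-separating at $t$.
\begin{enumerate}
\item If $\rho$ is closed for $t$ and $|\rho|\leq a+b$, then $|\msgset|\leq q^{N(C_t-|\rho|)}$.
\item If $a\leq C_t$, then $|\msgset|\leq q^{N(C_t-a)}$.
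\item If the code is linear and $a+b\leq C_t$, then $|\msgset|\leq q^{N(C_t-a-b)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $Q=\partial S$ be a minimum cut. If two executions have the same outputs on $Q$, then induction on time shows that all the nodes outside $S$, including $t$, receive the same symbols in both.

1) Choose $Q$ as in the definition of a closed pattern, and partition $\rho$ into $\rho_1$ and $\rho_2$ of sizes at most $a$ and $b$. If the bound fails, two messages $x_1\neq x_2$ produce the same symbols on $Q\setminus\rho$ when there are no errors. Errors on $\rho$ do not change these symbols, because no edge of $Q\setminus\rho$ is downstream of $\rho$. Run the two executions side by side. At each time, set the outputs on $\rho_1$ in the first execution equal to the inputs on $\rho_1$ in the second. Likewise, set the outputs on $\rho_2$ in the second equal to the inputs on $\rho_2$ in the first. This is well defined because inputs depend only on the past. The outputs on $Q$ now agree, a contradiction.

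2) Take any $\rho\subseteq Q$, and for each message choose the error matching $\rho$ that holds the outputs on $\rho$ at zero. If $|\msgset|>q^{N(C_t-|\rho|)}$, two of these executions agree on $Q$. Thus
\begin{equation}\label{eq:erase}
 F_t(x_1,\bz)=F_t(x_2,\bz')
\end{equation}
with $x_1\neq x_2$ and with $\bz,\bz'$ matching $\rho$. For $|\rho|=a$ this is a contradiction.

3) Take $|\rho|=a+b$ in the preceding argument. Write $\bz-\bz'=\bz_1-\bz_2$ with $w_H(\bz_1)\leq a$ and $w_H(\bz_2)\leq b$. By linearity, \eqref{eq:erase} gives $F_t(x_1,\bz_1)=F_t(x_2,\bz_2)$.
\end{IEEEproof}

\textbf{Remark:} If $C_t\leq\delta_t$ for some sink, part 1 applied to a whole minimum cut gives $R^*=0$. The assumption $C_t>\delta_t$ made below therefore excludes only a trivial case.

\subsection{The Main Theorem}

\begin{theorem}\label{the:main}
For every network and every $q\geq2$, if $C_t>\delta_t$ for all $t\in\sinkset$, then
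\begin{equation}\label{eq:main}
 \min_{t\in\sinkset}\Big(C_t-\delta_t+\max\big\{\gamma_t,\min\{m_t,b_t\}\big\}\Big)
 \;\leq\; R^*\;\leq\;
 \min_{t\in\sinkset}\big(C_t-\delta_t+\gamma_tb_t\big).
\end{equation}
\end{theorem}

The upper bound is part 1 of Theorem~\ref{the:upper} when $\gamma_t=0$, and part 2 when $\gamma_t=1$. The lower bound is proved in Sections~\ref{sec:generic} and~\ref{sec:code}. We first give the consequences.

\begin{corollary}[Range of the refined Singleton bound]\label{cor:gap}
Assume $C_t>\delta_t$ for all $t$, and let $\sigma$ be as in \eqref{eq:sigma}. If some sink with $C_t-\delta_t=\sigma$ has a closed pattern of $\delta_t$ edges, then $R^*=\sigma$. Otherwise $R^*\geq\sigma+1$, while linear codes have rate at most $\sigma$.
\end{corollary}

\begin{IEEEproof}
In the first case both sides of \eqref{eq:main} equal $\sigma$. In the second, $C_t-\delta_t+\gamma_t\geq\sigma+1$ for every $t$. The claim on linear codes is part 3 of Theorem~\ref{the:upper}.
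\end{IEEEproof}

\begin{corollary}[Single-error capacity]\label{cor:single}
If $C_t>\delta_t$ and $b_t\leq1$ for all $t$, then
\begin{equation*}
 R^*=\min_{t\in\sinkset}\,(C_t-\delta_t+\gamma_t).
\end{equation*}
In particular, for one sink with $C_t\geq3$, the capacity for correcting one error is $C_t-2$ if there is a closed pair of edges, and $C_t-1$ if there is none.
\end{corollary}

\begin{IEEEproof}
If $b_t=0$, then $\delta_t=0$ and $\gamma_t=0$. So $\gamma_tb_t=\gamma_t$ for every $t$, and the two sides of \eqref{eq:main} coincide.
\end{IEEEproof}

\textbf{Remark:} In Corollary~\ref{cor:single}, the multicast capacity is the smallest of the capacities of the individual sinks. The absence of conflict between sinks, found in \cite{refined} for acyclic networks, thus persists above the Singleton bound.

\begin{corollary}[Return flow]\label{cor:return}
Suppose that there is one sink, which must correct $c$ errors, and that $C_t=C>2c$ and $m_t=m$. Then
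\begin{equation*}
 R^*\geq C-2c+\min\{m,c\}.
\end{equation*}
If $m\geq c$, equality holds on every network. If $m<c$, equality holds on some network with these values of $C$ and $m$.
\end{corollary}

\begin{IEEEproof}
Only the last claim does not follow directly from \eqref{eq:main}. Take four nodes $s,t,u,v$, with $C-m$ edges from $s$ to $t$ and $m$ parallel edges for each of the ordered pairs
\begin{equation*}
 (s,u),\quad(t,u),\quad(u,v),\quad(v,s),\quad(v,t).
\end{equation*}
Then $C_t=C$ and $m_t=m$. In a code that corrects $c$ errors, hold the outputs of the edges from $u$ to $v$ at zero. The result is a code that corrects $c-m$ errors on the network without these edges. That network is acyclic and has maximum flow $C-m$. By part 1 of Theorem~\ref{the:upper}, the rate is at most $C-m-2(c-m)=C-2c+m$.
\end{IEEEproof}

\textbf{Remark:} The case $m=1$ shows that the gain of one symbol in Corollary~\ref{cor:gap} cannot be increased, however large $c$ is.

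\subsection{Complexity}

\begin{theorem}\label{the:complexity}
The capacity in Corollary~\ref{cor:single} can be computed in polynomial time. Given a network with one sink and an integer $c$ with $2c<C_t$, it is NP-complete to decide whether the capacity for correcting $c$ errors equals $C_t-2c$.
\end{theorem}

\begin{IEEEproof}
To test whether $\rho$ is closed, give weight $0$ to its edges, weight $2$ to the other edges downstream of $\rho$, and weight $1$ to the rest. Every cut between $s$ and $t$ has weight at least $C_t-|\rho|$. Equality holds exactly for the minimum cuts that contain $\rho$ and no edge of weight $2$. So one maximum flow computation decides whether $\rho$ is closed. Trying all patterns of at most two edges proves the first claim. Together with Corollary~\ref{cor:gap}, the test also puts the second problem in NP.

For hardness we use the clique problem \cite{karp}. Let $H$ be a simple graph with $\mu$ edges. We ask for a clique of $k$ vertices, and may assume that $\binom{k}{2}\leq\mu$ and that $H$ has more than $k$ vertices. Form a digraph $\Gamma$ as follows. Each vertex of $H$ becomes a directed cycle of length $2(\mu+1)$. Each edge of $H$ becomes a directed cycle of length $2$, with an arc from this cycle to the cycle of each of its ends.

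By Section~\ref{sec:closed}, a closed pattern of $\graph_\Gamma$ corresponds to a choice of $i$ vertices of $H$ and of $j\leq\mu$ edges with both ends among them. Its size is $2(i(\mu+1)+j)$. Put $c=k(\mu+1)+\binom{k}{2}$, so that $2c<C_t$. The size equals $2c$ if and only if $i=k$ and $j=\binom{k}{2}$. By Corollary~\ref{cor:gap}, the capacity is $C_t-2c$ exactly when $H$ has a clique of $k$ vertices.
\end{IEEEproof}

\section{Generic Local Encoding Kernels}
\label{sec:generic}

In this section we disregard time, and study the linear equations of a network code whose kernels are indeterminates, as in \cite{alg}.

\subsection{Responses and Views}

Fix an integer $\omega\geq1$. Give the source $\omega$ imaginary incoming edges, named $1,\ldots,\omega$. Let $\In^*(s)$ consist of these edges and $\In(s)$, and let $\In^*(v)=\In(v)$ for $v\neq s$. For $e\in\edgeset$ and $e'\in\In^*(\tail(e))$, introduce an indeterminate $\beta_{e',e}$. We call these the \emph{kernels of $e$}. Let $\KK$ be the field of rational functions over $\QQ$ in all the kernels.

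For row vectors $\bx\in\KK^\omega$ and $\bz\in\KK^{\edgeset}$, consider the equations
\begin{equation}\label{eq:response}
 y_e=\bar y_e+z_e,\qquad \bar y_e=\sum_{e'\in\In^*(\tail(e))}\beta_{e',e}\,y_{e'}\qquad(e\in\edgeset),
\end{equation}
where $y_i=x_i$ on the imaginary edges. We call $\bar y_e$ the input and $y_e$ the output of $e$. In matrix form, \eqref{eq:response} reads $\by(\bI-\bK)=\bx\bB+\bz$. Here $\bK$ holds the kernels between edges of $\edgeset$, and $\bB$ holds the kernels $\beta_{i,e}$.

Every principal minor of $\bI-\bK$ is nonzero, since its constant term is $1$. So \eqref{eq:response} has a unique solution, the \emph{response} to $(\bx,\bz)$. The \emph{view} of a node $v$ is
\begin{equation*}
 Y_v(\bx,\bz)=[\,y_e,\ e\in\In^*(v)\,].
\end{equation*}
It is linear in $(\bx,\bz)$, and the view of $s$ includes $\bx$. The nonvanishing of the principal minors also gives the following property.

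\begin{itemize}
\item[(P)] Let $D\subseteq\edgeset$, and assign any values to $\bx$ and to the outputs outside $D$. Then the equations $y_e=\bar y_e$, $e\in D$, have a unique solution. It is linear in those assigned values that enter the tail of an edge of $D$, and the coefficients are rational functions of the kernels of the edges of $D$.
\end{itemize}

Let $S(\bx,\bz)$ be the set of nodes whose view is nonzero. For vectors, $w_H$ denotes the Hamming weight, and $\bz$ matches $\rho$ if it vanishes outside $\rho$.

\begin{lemma}\label{lem:count}
If $(\bx,\bz)\neq\bzero$, then
\begin{equation*}
 |\partial S(\bx,\bz)|\leq w_H(\bx)+w_H(\bz)-1.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $Q=\partial S(\bx,\bz)$, and let $\rho$ be the support of $\bz$. The outputs on $Q$ are zero, because the heads of these edges have zero views. Call the nonzero components of $\bx$ and the outputs on $\rho\setminus Q$ the \emph{free values}. There are $f=w_H(\bx)+|\rho\setminus Q|$ of them.

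Apply (P) with $D=\edgeset\setminus(\rho\cup Q)$. Every output is a linear combination of the free values, with coefficients that involve no kernel of an edge of $Q$. The free values are not all zero, for otherwise $\bx$, $\by$ and hence $\bz$ would vanish. Rescale $(\bx,\bz)$ so that one of them is $1$.

For $e\in Q\setminus\rho$ we have $\sum_{e'}\beta_{e',e}y_{e'}=0$, and the view of $\tail(e)$ is nonzero. So one kernel of $e$ can be expressed through the other kernels of $e$, the outputs and $\bx$. Discard one such kernel for each $e\in Q\setminus\rho$. The remaining kernels and the other $f-1$ free values still generate $\KK$ over $\QQ$. The transcendence degree of $\KK$ is the total number of kernels, so $|Q\setminus\rho|\leq f-1$. Adding $|Q\cap\rho|$ to both sides proves the lemma.
\end{IEEEproof}

\subsection{One Symbol Above the Singleton Bound}

For a sink $t$ and a pattern $\rho$, let
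\begin{equation*}
 \mathcal{N}_t(\rho)=\{(\bx,\bz):\ \bz\text{ matches }\rho,\ Y_t(\bx,\bz)=\bzero\}.
\end{equation*}
Call a node \emph{audible} if it is $t$ or has a path to $t$ that avoids $\rho$.

\begin{lemma}\label{lem:line}
Let $\delta\geq1$, $\omega=C_t-\delta+1$ and $|\rho|\leq\delta$. Suppose that $(\bxi,\bzeta)\in\mathcal{N}_t(\rho)$ and $\bxi\neq\bzero$. Then:
\begin{enumerate}
\item $|\rho|=\delta$, $\zeta_e\neq0$ for all $e\in\rho$, and $\partial S(\bxi,\bzeta)$ is a minimum cut for $t$;
\item $(\bxi,\bzeta)$ spans $\mathcal{N}_t(\rho)$;
\item the head of every edge of $\rho$ is audible.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The set $S(\bxi,\bzeta)$ contains $s$ but not $t$. By Lemma~\ref{lem:count},
\begin{equation*}
 C_t\leq|\partial S(\bxi,\bzeta)|\leq\omega-1+w_H(\bzeta)\leq\omega-1+\delta=C_t.
\end{equation*}
Equality holds throughout, which proves part 1. Note that this applies to every element of $\mathcal{N}_t(\rho)$ with nonzero message part.

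2) Fix $e\in\rho$. From any element of $\mathcal{N}_t(\rho)$, subtract a multiple of $(\bxi,\bzeta)$ so that the error on $e$ vanishes. By part 1, the result has the form $(\bzero,\bz)$. If $\bz\neq\bzero$, adding a multiple of $(\bzero,\bz)$ to $(\bxi,\bzeta)$ cancels a component of $\bzeta$ on $\rho$, contrary to part 1.

3) Suppose that $e\in\rho$ has an inaudible head. Assign $\bx=\bzero$, $y_e=1$, and output zero on $\rho\setminus\{e\}$, and solve for the other outputs by (P). The result is the response to $(\bzero,\bz)$ for some nonzero $\bz$ matching $\rho$.

Let $D$ be the set of edges outside $\rho$ with audible heads. Their tails are audible too. Every edge that enters an audible node lies in $D$ or in $\rho\setminus\{e\}$. By (P), the outputs on $D$ vanish, so all audible nodes have zero views. Hence $(\bzero,\bz)\in\mathcal{N}_t(\rho)$, contrary to part 2.
\end{IEEEproof}

The next lemma connects the algebra to closed patterns.

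\begin{lemma}\label{lem:witness}
Under the assumptions of Lemma~\ref{lem:line}, let $\bzeta'$ be obtained from $\bzeta$ by changing the signs of any set of components. If $\rho$ is not closed for $t$, there is an audible node $v$ such that
\begin{equation*}
 Y_v(\bxi,\bzeta)\neq\bzero\quad\text{and}\quad Y_v(\bzero,\bzeta')\neq\bzero.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $S=S(\bxi,\bzeta)$. We assume that
\begin{equation}\label{eq:blind}
 Y_v(\bzero,\bzeta')=\bzero\quad\text{for every audible }v\in S,
\end{equation}
and prove that $\rho$ is closed. Call the kernels of an edge \emph{inner} if its tail is in $S$, and \emph{outer} otherwise. Let $\KK_0$ be the subfield of $\KK$ generated by the inner kernels.

\emph{Step 1: We may assume that $\bzeta$ has its components in $\KK_0$.} Consider the homogeneous linear system in $(\bx,\bz,\by)$ that consists of \eqref{eq:response} with the outer kernels replaced by zero, together with
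\begin{equation*}
 z_e=0\ \ (e\notin\rho),\qquad y_e=0\ \ (\head(e)\notin S).
\end{equation*}
The last conditions make the outer kernels irrelevant in \eqref{eq:response}. Therefore $(\bxi,\bzeta)$ and its response solve this system. For the same reason, every solution consists of an element of $\mathcal{N}_t(\rho)$ and its response. The coefficients lie in $\KK_0$, so there is a nonzero solution over $\KK_0$. By part 2 of Lemma~\ref{lem:line}, it comes from a nonzero multiple of $(\bxi,\bzeta)$. Rescaling affects neither $S$ nor \eqref{eq:blind}.

\emph{Step 2: There is no path $e_0,\ldots,e_k$, $k\geq0$, such that $e_0\in\rho$, $e_1,\ldots,e_k\notin\rho$, and $\head(e_k)$ is an audible node of $S$.} Suppose otherwise, and take a shortest such path. Its edges are distinct and their heads are all audible. By minimality, the heads of $e_0,\ldots,e_{k-1}$ lie outside $S$, so the kernels $\beta_{e_{i-1},e_i}$ are outer. Substitute $1$ for these kernels and $0$ for all the other outer kernels.

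The principal minors of $\bI-\bK$ stay nonzero, because $\bK$ becomes the matrix of a single path if the inner kernels are also set to zero. So (P) still holds. By Step 1, the substitution does not affect $\bzeta'$. It therefore takes the response to $(\bzero,\bzeta')$ to the response to the same pair under the new kernels, and \eqref{eq:blind} remains true. We now compute this new response.

Apart from $e_1,\ldots,e_k$, every edge with an audible tail has zero input. If the tail is in $S$, this follows from \eqref{eq:blind}; if not, the kernels of the edge are zero. An edge with an inaudible head is not on the path, and by part 3 of Lemma~\ref{lem:line} it is not in $\rho$. So all the edges from audible to inaudible nodes have zero output. By (P), so do all the edges between inaudible nodes. Hence the inaudible nodes have zero views, and every edge other than $e_1,\ldots,e_k$ has zero input.

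In particular, the output of $e_0$ is $\zeta'_{e_0}\neq0$. The path copies this value to $e_k$, which contradicts \eqref{eq:blind} at $\head(e_k)$.

\emph{Step 3: $\rho$ is closed.} Let $e\in\rho$. Its head is audible, so Step 2 with $k=0$ gives $\head(e)\notin S$. In the response to $(\bxi,\bzeta)$ we then have $y_e=0$ and $\bar y_e=-\zeta_e\neq0$, so $\tail(e)\in S$. Thus $\rho$ is contained in the minimum cut $Q=\partial S$.

Take $C_t$ edge-disjoint paths from $s$ to $t$. Each contains exactly one edge of $Q$. For $g\in Q\setminus\rho$, the path through $g$ therefore avoids $\rho$, and $\tail(g)$ is an audible node of $S$. Suppose that some path began in $\rho$ and ended with $g$. Its part from the last edge in $\rho$ up to the edge before $g$ would contradict Step 2. Hence no edge of $Q\setminus\rho$ is downstream of $\rho$.
\end{IEEEproof}

\subsection{Errors Hidden from the Source}

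\begin{lemma}\label{lem:return}
Let $|\rho_1|\leq a$, $|\rho_2|\leq b$ and $\omega\leq C_t-a-b+\min\{m_t,b\}$. If $\bz_1$ and $\bz_2$ match $\rho_1$ and $\rho_2$, then
\begin{equation}\label{eq:typeI}
 Y_s(\bzero,\bz_2)=\bzero\ \text{ and }\ Y_t(\bx,\bz_1-\bz_2)=\bzero\quad\Longrightarrow\quad\bx=\bzero.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the space of vectors $\bz$ that match $\rho_2$ and satisfy $Y_s(\bzero,\bz)=\bzero$. Let $Z'$ be a complement in $Z$ of the kernel of $\bz\mapsto Y_t(\bzero,\bz)$. For nonzero $\bz\in Z'$, the set $S(\bzero,\bz)$ contains $t$ but not $s$. At least $m_t$ edges leave it, so $w_H(\bz)\geq m_t+1$ by Lemma~\ref{lem:count}. The classical Singleton bound gives $\dim Z'\leq b-\min\{m_t,b\}$. Hence the space
\begin{equation*}
 U=\{Y_t(\bzero,\bz_1-\bz_2):\ \bz_1\text{ matches }\rho_1,\ \bz_2\in Z\}
\end{equation*}
has dimension at most $C_t-\omega$.

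Write $Y_t(\bx,\bz)=(\bx\bB+\bz)\bF_t$, where $\bF_t$ consists of the columns of $(\bI-\bK)^{-1}$ indexed by $\In(t)$. Both $\bF_t$ and $U$ are defined over the field $\KK_1$ generated by the entries of $\bK$. Choose a matrix $\mathbf{P}$ over $\KK_1$ whose left null space is $U$.

The rows of $\bF_t$ indexed by $\Out(s)$ have rank at least $C_t$. To see this, set the kernels to $1$ along $C_t$ edge-disjoint simple paths from $s$ to $t$, and to $0$ elsewhere. The same rows of $\bF_t\mathbf{P}$ therefore have rank at least $\omega$. The columns of $\bB$ indexed by $\Out(s)$ consist of independent indeterminates over $\KK_1$, and its other columns are zero. So $\bB\bF_t\mathbf{P}$ has rank $\omega$. The premises of \eqref{eq:typeI} give $\bx\bB\bF_t\mathbf{P}=\bzero$, and hence $\bx=\bzero$.
\end{IEEEproof}

\section{Code Construction}
\label{sec:code}

\subsection{Outline of the Construction}

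We first illustrate the mechanism on one pair of errors. Take $\graph_\Gamma$, where $\Gamma$ is a long directed cycle $1\to2\to\cdots\to k\to1$. Suppose that the edges $e_1,\ldots,e_k$ carry integer vectors with sum zero, and that each $v_i$ forwards what it receives. The sink obtains $(\bc_1,\ldots,\bc_k)$ in both of these executions:
\begin{enumerate}
\item the codeword is $(\bc_1+\bD,\bc_2,\bc_3,\ldots,\bc_k)$ and $e_1$ is in error;
\item the codeword is $(\bc_1,\bc_2+\bD,\bc_3,\ldots,\bc_k)$ and $e_2$ is in error.
\end{enumerate}
Node $u_3$ hears $\bc_2$ from $v_2$ in both. Let its second edge from the source carry a generic linear combination of the components of the codeword. Between the two executions, this vector changes by a nonzero multiple of $\bD$.

The three vectors held by $u_3$ are not bound by any linear relation, so $u_3$ has nothing to compare. It can, however, report their inner products through $e_3$. If this report is the same in both executions, then $\bc_2$ is orthogonal to $\bD$. If the source also reports the same norms in both, then $\|\bc_2+\bD\|=\|\bc_2\|$. Together these force $\bD=\bzero$.

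In a general network, Lemma~\ref{lem:witness} supplies a node that plays the part of $u_3$. It remains to realize \eqref{eq:response} causally over the given alphabet, with exact arithmetic.

\subsection{Integer Kernels}

From now on, $C_t>\delta_t$ for all $t$, and $\omega$ is the left side of \eqref{eq:main}. A \emph{triple} $(t,\rho_1,\rho_2)$ consists of a sink and two patterns with $|\rho_1|\leq a_t$ and $|\rho_2|\leq b_t$. Audibility refers to $t$ and $\rho=\rho_1\cup\rho_2$. Vectors with subscript $j$, such as $\bz_j$ and $\bzeta_j$, are understood to match $\rho_j$ whenever they represent errors.

\begin{lemma}\label{lem:types}
Over $\KK$, every triple is of one of the following types.

\emph{Type I:} The implication \eqref{eq:typeI} holds.

\emph{Type II:} There are vectors $\bxi,\bzeta_1,\bzeta_2$, an index $i$ with $\xi_i=1$, and an audible node $v$, such that
\begin{equation}\label{eq:typeII}
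 Y_t(\bx,\bz_1-\bz_2)=\bzero\quad\Longrightarrow\quad(\bx,\bz_1,\bz_2)=x_i\,(\bxi,\bzeta_1,\bzeta_2)
\end{equation}
and
\begin{equation}\label{eq:witness}
 Y_v(\bxi,\bzeta_1-\bzeta_2)\neq\bzero,\qquad Y_v(\bzero,\bzeta_1+\bzeta_2)\neq\bzero.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that the triple is not of Type I. By Lemma~\ref{lem:return}, $\omega>C_t-\delta_t+\min\{m_t,b_t\}$. The definition of $\omega$ then forces $\gamma_t=1$ and $\omega=C_t-\delta_t+1$. In particular, $\delta_t\geq1$.

Since \eqref{eq:typeI} fails, $\mathcal{N}_t(\rho)$ contains some $(\bxi,\bzeta)$ with $\bxi\neq\bzero$. Scale it so that $\xi_i=1$ for some $i$. By Lemma~\ref{lem:line}, $|\rho|=a_t+b_t$, so $\rho_1$ and $\rho_2$ are disjoint. Write $\bzeta=\bzeta_1-\bzeta_2$. Part 2 of that lemma gives \eqref{eq:typeII}. As $\gamma_t=1$, the pattern $\rho$ is not closed, and Lemma~\ref{lem:witness} gives \eqref{eq:witness}.
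\end{IEEEproof}

An implication between homogeneous linear equations over a field holds exactly when each concluding equation is a linear combination of the premises. For every triple, fix such combinations for \eqref{eq:typeI} or \eqref{eq:typeII}, according to its type. Only finitely many rational functions occur in these combinations and in Lemma~\ref{lem:types}.

A nonzero polynomial cannot vanish at all integer points whose coordinates are multiples of $q$. We can therefore give the kernels values in $q\ZZ$ at which all these rational functions are defined and every inequality \eqref{eq:witness} remains true. Fix such values. From here on, $Y_v$, $\bxi$ and $\bzeta_j$ denote the resulting rational maps and vectors.

The integer $\theta=\det(\bI-\bK)$ is congruent to $1$ modulo $q$, and each map $\theta Y_v$ has an integer matrix. For every $n\geq1$, $\theta$ is a unit of the ring $\ZZ_{q^n}$ of integers modulo $q^n$. So \eqref{eq:response} has a unique solution over this ring, and $\theta Y_v$ is given there by the same integer matrix.

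Write the premises of the implications in terms of the maps $\theta Y_v$. Let $h$ be a positive integer that clears the denominators of all the chosen combinations and of all the vectors $\bxi,\bzeta_1,\bzeta_2$. It does not depend on $n$, and we obtain:

\begin{itemize}
\item[(H)] Over $\ZZ_{q^n}$, the implication \eqref{eq:typeI} or \eqref{eq:typeII} of each triple holds with its conclusion multiplied by $h$.
\end{itemize}

\subsection{The Code}

Let $n$ be large and put $L=n^2$. A message is an $L\times\omega$ matrix $\bX$ with entries in $\{0,\ldots,q^{n-\kappa}-1\}$. Its $\ell$th row is written $\bx^{\ell}$. The constant $\kappa$, independent of $n$, is chosen as follows. For every integer vector $\bx$ and integer $\lambda$ with $\|\bx\|_\infty,|\lambda|<q^{n-\kappa}$, the integer vectors
\begin{equation}\label{eq:small}
 h\bx,\qquad h\lambda\bxi,\qquad h\theta\,Y_u(\bx,\lambda\bzeta_j)
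\end{equation}
must have all components smaller than $q^n/2$ in absolute value. Here $u$ ranges over the nodes, and $\bxi,\bzeta_j$ over the vectors of all triples of Type II. Such a $\kappa$ exists because these are finitely many linear functions of $(\bx,\lambda)$.

\emph{First phase.} There are $L$ rounds of $n$ time steps each. In round $\ell$ the source uses $\bx=\bx^{\ell}$. Each edge $e$ is sent the $n$ digits, in base $q$, of
\begin{equation*}
 \bar y_e=\sum_{e'}\beta_{e',e}\,y_{e'}\bmod q^n,
\end{equation*}
least significant digit first. For $e'\in\edgeset$, the number $y_{e'}$ is the one whose digits are received on $e'$ during the same round.

This is causal. All the kernels are multiples of $q$, so $\bar y_e\bmod q^{\tau}$ depends only on the numbers $y_{e'}\bmod q^{\tau-1}$, which are known before the $\tau$th step of the round.

Put $z_e^{\ell}=y_e-\bar y_e\in\ZZ_{q^n}$. If the error of the execution matches a pattern, so does $\bz^{\ell}$. At the end of the round, each node $u$ holds the view $Y_u(\bx^{\ell},\bz^{\ell})$ over $\ZZ_{q^n}$.

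\emph{Reports.} Each node $u$ arranges its $L$ views as the rows of a matrix. It multiplies the entries by $h\theta$ in $\ZZ_{q^n}$, and represents them by integers in $(-q^n/2,q^n/2]$. Call the resulting integer matrix $\mathbf{V}_u$. The report of $u$ is the Gram matrix $\mathbf{V}_u^{\tr}\mathbf{V}_u$, computed over $\ZZ$. It takes $\bigO(n)$ symbols.

The source also computes, for each round, the \emph{syndrome}
\begin{equation*}
 Y_s(\bzero,\bz^{\ell})=Y_s(\bx^{\ell},\bz^{\ell})-Y_s(\bx^{\ell},\bzero).
\end{equation*}
A round is a \emph{pivot} if its syndrome is not in the additive group generated by the earlier syndromes. The source appends to its report the pairs $(\ell,\bx^{\ell})$ for all the pivots $\ell$. Spending extra symbols only on the few rounds that reveal something new is in the spirit of the guess-and-forward strategy of \cite{kim}. Each pivot at least doubles the group, so there are at most $|\In(s)|\,n\log_2q$ pivots. All the reports can thus be padded to a fixed length of $\bigO(n^2)$ symbols.

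\emph{Second phase.} For each node $u$, each sink $t$ and each simple path from $u$ to $t$, in a fixed order, the report of $u$ is forwarded along the path. Idle edges are sent zeros. The number of paths does not depend on $n$.

The length of the code is $N=n^3+\bigO(n^2)$, and $\log_q|\msgset|=\omega n^2(n-\kappa)$. Its rate is therefore $\omega-\bigO(N^{-1/3})$, where the constant depends on the network, the requirements and $q$.

\subsection{Proof of Theorem~\ref{the:main}}

It remains to show that the code is $(a_t,b_t)$-separating at each sink $t$. Let $(t,\rho_1,\rho_2)$ be a triple. Consider two executions, with messages $\bX_1,\bX_2$ and errors matching $\rho_1,\rho_2$, in which $t$ receives the same symbols. We prove that $\bX_1=\bX_2$.

From the first phase we have, over $\ZZ_{q^n}$,
\begin{equation}\label{eq:same}
 Y_t(\bx_1^{\ell}-\bx_2^{\ell},\ \bz_1^{\ell}-\bz_2^{\ell})=\bzero\qquad(1\leq\ell\leq L).
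\end{equation}
In the second phase, a path that avoids $\rho_1\cup\rho_2$ delivers its report intact in both executions. Hence \emph{every audible node makes the same report in both executions}. The source is audible, because $|\rho_1\cup\rho_2|\leq\delta_t<C_t$.

\emph{Type I.} The two executions have the same set $\Pi$ of pivots, and $\bx_1^k=\bx_2^k$ for $k\in\Pi$. Fix a round $\ell$. In the second execution, the syndromes of the pivots generate all the syndromes. So there are integers $\lambda_k$ such that the vectors
\begin{equation*}
 \mathbf{w}_j=\bz_j^{\ell}-\sum_{k\in\Pi}\lambda_k\bz_j^k\qquad(j=1,2)
\end{equation*}
satisfy $Y_s(\bzero,\mathbf{w}_2)=\bzero$. Each $\mathbf{w}_j$ matches $\rho_j$. The same combination of the equations \eqref{eq:same} gives
\begin{equation*}
 Y_t(\bx_1^{\ell}-\bx_2^{\ell},\ \mathbf{w}_1-\mathbf{w}_2)=\bzero.
\end{equation*}
By (H), $h(\bx_1^{\ell}-\bx_2^{\ell})\equiv\bzero\pmod{q^n}$. By the bound on \eqref{eq:small}, $\bx_1^{\ell}=\bx_2^{\ell}$. This holds for every $\ell$.

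\emph{Type II.} Let $\bD\in\ZZ^L$ be the $i$th column of $\bX_1-\bX_2$. By \eqref{eq:same} and (H),
\begin{equation*}
 h(\bx_1^{\ell}-\bx_2^{\ell})\equiv h\Delta_{\ell}\,\bxi,\qquad
 h\bz_j^{\ell}\equiv h\Delta_{\ell}\,\bzeta_j\pmod{q^n}.
\end{equation*}
The bound on \eqref{eq:small} turns the first congruence into the identity
\begin{equation}\label{eq:rankone}
 \bX_1-\bX_2=\bD\bxi
\end{equation}
over $\QQ$. By the second congruence, $h\theta$ times the view of a node $u$ in round $\ell$ of execution $j$ is congruent to the integer vector $h\theta\,Y_u(\bx_j^{\ell},\Delta_{\ell}\bzeta_j)$. By the same bound, this vector is the representative that $u$ chooses. Thus the matrix formed by $u$ in execution $j$ is exactly
\begin{equation*}
 \mathbf{V}_{u,j}=h\theta\,Y_u(\bX_j,\bD\bzeta_j),
\end{equation*}
where $Y_u$ acts row by row over $\QQ$. Define the row vectors
\begin{align*}
 \mathbf{d}_u&=Y_u(\bxi,\ \bzeta_1-\bzeta_2),\\
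 \mathbf{p}_u&=Y_u\big(\bD^{\tr}(\bX_1+\bX_2),\ \|\bD\|^2(\bzeta_1+\bzeta_2)\big).
\end{align*}
By linearity and \eqref{eq:rankone},
\begin{equation*}
 \mathbf{V}_{u,1}-\mathbf{V}_{u,2}=h\theta\,\bD\mathbf{d}_u,\qquad
 \bD^{\tr}(\mathbf{V}_{u,1}+\mathbf{V}_{u,2})=h\theta\,\mathbf{p}_u.
\end{equation*}
It follows that
\begin{equation*}
 2\big(\mathbf{V}_{u,1}^{\tr}\mathbf{V}_{u,1}-\mathbf{V}_{u,2}^{\tr}\mathbf{V}_{u,2}\big)
 =(h\theta)^2\big(\mathbf{p}_u^{\tr}\mathbf{d}_u+\mathbf{d}_u^{\tr}\mathbf{p}_u\big).
\end{equation*}
If $u$ is audible, this matrix is zero. Suppose in addition that the $k$th component of $\mathbf{d}_u$ is nonzero. The $k$th diagonal entry then shows that the $k$th component of $\mathbf{p}_u$ vanishes, and the rest of the $k$th row shows that all its components vanish. Hence
\begin{equation}\label{eq:either}
 u\text{ audible and }\mathbf{d}_u\neq\bzero\quad\Longrightarrow\quad\mathbf{p}_u=\bzero.
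\end{equation}

Apply \eqref{eq:either} first to the source. The vector $\mathbf{d}_s$ contains $\bxi\neq\bzero$, so $\mathbf{p}_s=\bzero$. On the imaginary edges this says that $\bD^{\tr}(\bX_1+\bX_2)=\bzero$. Now apply \eqref{eq:either} to the node $v$ in \eqref{eq:witness}. We obtain
\begin{equation*}
 \bzero=\mathbf{p}_v=\|\bD\|^2\,Y_v(\bzero,\bzeta_1+\bzeta_2).
\end{equation*}
The last vector is nonzero by \eqref{eq:witness}. So $\bD=\bzero$, and \eqref{eq:rankone} gives $\bX_1=\bX_2$.

The code thus meets the requirements of all the sinks. Letting $n\to\infty$ gives $R^*\geq\omega$, which completes the proof of Theorem~\ref{the:main}.

\section{Concluding Remarks}

For unit-capacity networks with fixed error locations, the refined Singleton bound of \cite{refined} gives the capacity exactly when a sink that determines the bound has a closed pattern of the required size. Acyclic networks always have such a pattern. On all other networks without one, nonlinear codes gain at least a full symbol per unit time. For one error this is the whole gain, and the capacity is an integer that can be found by maximum flow computations.

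We have not determined the capacity in every case. For a single sink, the bounds in \eqref{eq:main} differ when $b_t\geq2$, $\gamma_t=1$ and $m_t<b_t$. Our inner-product argument uses the fact that, one symbol above the Singleton bound, two confusable messages differ by a matrix of rank one. At higher rates the difference can have larger rank, and the step \eqref{eq:either} no longer applies. We do not know whether the capacity for two errors is always an integer. The codes also need long blocks, and the proof requires the erroneous edges to stay fixed during a block. Shorter codes, and errors whose locations change with time, are left for further study.

\end{document}
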